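\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Static Multipliers Are Exact for Uniform Absolute Stability\\
of Discrete-Time Feedback Systems with All-Pass Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

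\begin{document}
\maketitle

\begin{abstract}
We study well-posed discrete-time loops of a stable linear plant and a repeated
slope-restricted nonlinearity whose slope interval contains zero. Static multipliers give
a sufficient condition for absolute stability in the form of a linear matrix inequality
(LMI). We determine what this condition characterizes. Let the unit delay of the plant be
replaced by a stable, strictly proper, scalar all-pass filter, which leaves the Nyquist
locus unchanged. We prove that the LMI over the set of all static multipliers is feasible
if and only if the loop has a gain bound that is uniform over all such filters and all
nonlinearities in the class. If the LMI is infeasible, then, after an arbitrarily small
widening of the slope interval, one filter and one time-invariant piecewise linear scalar
nonlinearity produce a nonzero periodic solution. The dual solution from which they are
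built may have any rank. For a single channel, the exact condition is the circle criterion.
\end{abstract}

%=====================================================================
\section{Introduction}

Optimization algorithms \citep{Lessard2016} and control loops containing neural networks
\citep{Yin2022} can be written as a linear time-invariant (LTI) plant in feedback with
static nonlinearities. For neural networks, these are many copies of one scalar function
of bounded slope. The simplest stability tests for such loops use integral quadratic
constraints \citep{MR1997} with \emph{static} multipliers, for instance the static
O'Shea-Zames-Falb (OZF) multipliers \citep{Fetzer2017}. The resulting linear matrix
inequalities (LMIs) are sufficient for absolute stability but not necessary.

\citet{Gyotoku2025} asked what can be concluded when such an LMI is infeasible. They showed
that a solution of the dual LMI that has rank one and satisfies a sign condition yields a
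nonlinearity with a nonzero equilibrium. They left the meaning of the sign condition open,
and their theorems do not cover solutions of higher rank. For the given plant alone,
neither hypothesis can be dropped; see Section~\ref{sec:ex}.

The reason is that a static multiplier sees only the Nyquist locus of the plant, regarded
as a set. This set does not change when the unit delay is replaced by a scalar all-pass
filter. We show that this invariance accounts for all of the conservatism of static
multipliers. Our results hold for any stable plant, any number of channels, any slope
interval containing zero, and both general and odd nonlinearities, provided the loop is
well-posed. They are as follows.
\begin{enumerate}
\item[1)] If the LMI over all static multipliers is infeasible, then for every $\eps>0$
there are an all-pass delay and a scalar piecewise linear nonlinearity, with slope interval
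widened by $\eps$ at both ends, for which the loop has a nonzero periodic solution
(Theorem~\ref{thm:detect}).
\item[2)] Without any widening, this LMI is feasible if and only if the loop has a gain
bound that is uniform over all all-pass delays and all nonlinearities in the class
(Theorem~\ref{thm:exact}). The LMI is equivalent to the existence of a common quadratic
Lyapunov function, so this is also a converse quadratic Lyapunov theorem.
\item[3)] For one channel, the exact condition is the circle criterion
(Corollary~\ref{cor:circle}).
\end{enumerate}

Earlier necessity theorems for multiplier tests admit time-varying or dynamic operators in
place of the nonlinearity \citep{Megretski1993,Poolla1995,KhongKao2021,Su2023}. The closest
result is due to \citet{KS2024}. They prove that the single-channel dynamic OZF test is
exact, in the sense of a uniform gain, if the plant is copied arbitrarily often and the
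nonlinearity is allowed to be vector-valued. For the original scalar loop that test is not
necessary \citep{Kharitenko2026}. Periodic solutions of single-channel loops were
constructed by \citet{Seiler2021} under a phase condition at one frequency. In the present
paper nothing varies with time, the nonlinearity stays scalar and memoryless, and the number
of channels is unchanged.

The difficulty is that one scalar filter acts on all state components, so only one phase can
be chosen at each frequency. We overcome it by a result of independent interest
(Lemma~\ref{lem:walsh}): up to a small error in direction, Parseval's identity is the only
relation between the directions of the values of a vector-valued function and those of its
Walsh transform.

\medskip\noindent
Notation: $\mathbb{S}^n$ is the set of real symmetric $n\times n$ matrices, and $\prec$,
$\succ$ denote definiteness. We write $\|\cdot\|$ for the Euclidean norm and its induced
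norm, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\|\cdot\|_2$ for $\ell^2$ and $L^2$ norms. The standard basis vectors are $e_i$, the
imaginary unit is $\jj$, and $*$ denotes convolution. $\F_q$ is the field with $q$ elements,
and $\Z_T:=\Z/T\Z$. The Walsh transform of a function $f$ on $\F_2^M$ is
$\widehat f(\xi):=\sum_x(-1)^{\xi\cdot x}f(x)$. The symbol of a sequence $g$ on $\Z^N$ is
$\sum_\gamma g(\gamma)e^{\jj\gamma\cdot\theta}$.

%=====================================================================
\section{Basics on Static Multipliers and All-Pass Delays}

\subsection{Repeated Nonlinearities and Static Multipliers}

Consider the feedback system
\begin{equation}
\Sigma:\quad x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+Dw(k),\qquad w(k)=\Phi(z(k)),
\label{eq:sys}
\end{equation}
where $x(k)\in\R^n$, $z(k),w(k)\in\R^m$, and $A$ is Schur stable. The transfer function of
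the plant and its Nyquist locus are
\[
G(\lambda):=D+C(\lambda I-A)^{-1}B,\qquad \cN:=\{G(\lambda):|\lambda|=1\}.
\]
The set $\cN$ is compact and closed under complex conjugation.

\begin{defn}
Let $\mu\le0\le\nu$ and $\mu<\nu$. We write $\phi\in\mathrm{slope}[\mu,\nu]$ if $\phi(0)=0$
and all difference quotients of $\phi:\R\to\R$ lie in $[\mu,\nu]$. In the \emph{general
case}, $\bPhi_{\mu,\nu}$ is the set of maps $\Phi(z)=(\phi(z_1),\dots,\phi(z_m))$ with
$\phi\in\mathrm{slope}[\mu,\nu]$. In the \emph{odd case}, $\phi$ must also be odd.
\end{defn}

One of the two cases is fixed throughout. We assume well-posedness: for some $\eps_0>0$, the
equation $w=\Phi(\zeta+Dw)$ has a unique solution for all $\zeta\in\R^m$ and
$\Phi\in\bPhi_{\mu-\eps_0,\nu+\eps_0}$. This holds, for example, if
$\|D\|\max\{-\mu,\nu\}<1$. The symbol $\eps$ always denotes a number in $(0,\eps_0]$.

Let $\cG:=\{(\zeta,\Phi(\zeta)):\zeta\in\R^m,\ \Phi\in\bPhi_{\mu,\nu}\}$. Let $\mathcal L$
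consist of the rows $e_i^T$ and $(e_i-e_l)^T$, together with $(e_i+e_l)^T$ in the odd case.
Linear interpolation shows that
\begin{equation}
\cG=\{(z,w):(\nu\ell z-\ell w)(\ell w-\mu\ell z)\ge0\ \ \forall\ell\in\mathcal L\}.
\label{eq:G}
\end{equation}
In particular, $\cG$ is a closed cone. The set of all static multipliers is
\[
\bPi:=\{\Pi\in\mathbb S^{2m}:v^T\Pi v\ge0\ \ \forall v\in\cG\}.
\]
It contains the static OZF multipliers. For monotone nonlinearities,
\citet{Kharitenko2026} describes this set by copositivity conditions.

\subsection{All-Pass Delays}

\begin{defn}
An \emph{all-pass delay} is a real rational, strictly proper, scalar function $d$ with all
poles in the open unit disc and $|d(\lambda)|=1$ for $|\lambda|=1$.
\end{defn}

Such a function has a realization $(A_d,B_d,C_d,0)$ in which $A_d$ is Schur stable and
$\left[\begin{smallmatrix}A_d&B_d\\C_d&0\end{smallmatrix}\right]$ is orthogonal. We denote by
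$\Sigma_d$ the system obtained from \eqref{eq:sys} by replacing its first equation with
\begin{equation}
\Xi(k+1)=\Xi(k)A_d^T+(Ax(k)+Bw(k))B_d^T,\qquad x(k)=\Xi(k)C_d^T .
\label{eq:sysd}
\end{equation}
The state is the matrix $\Xi$, and each component of $Ax+Bw$ passes through the same filter
$d$. The choice $d(\lambda)=\lambda^{-1}$ gives back $\Sigma$. This substitution is the
classical frequency transformation of digital filters \citep{Constantinides1970}.

The plant of $\Sigma_d$ is $G_d(\lambda):=G(1/d(\lambda))$. It has the same feedthrough $D$
and the same Nyquist locus $\cN$ as $G$. Since $A_d$ is Schur stable and $I-d(\lambda)A$ is
invertible for $|\lambda|=1$, every $T$-periodic $w$ determines a unique $T$-periodic $\Xi$.
We call the corresponding $z$ the periodic response of $G_d$ to $w$. Finally, $\Sigma_d$ is
\emph{absolutely stable} for a class if its origin is globally asymptotically stable for
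every $\Phi$ in that class.

%=====================================================================
\section{Absolute Stability Analysis with All-Pass Delays}

\subsection{The Primal LMI and Its Dual}

Put $\mathcal R:=\left[\begin{smallmatrix}C&D\\0&I_m\end{smallmatrix}\right]$. We compare two
problems.

\medskip\noindent\textbf{Primal LMI.} Find $P\succ0$ and $\Pi\in\bPi$ such that
\begin{equation}
\begin{bmatrix}A^TPA-P&A^TPB\\B^TPA&B^TPB\end{bmatrix}+\mathcal R^T\Pi\mathcal R\prec0 .
\label{eq:primal}
\end{equation}

\noindent\textbf{Dual problem.} Find finitely many $h_i=(x_i,w_i)\in\R^{n+m}$, not all zero,
such that
\begin{equation}
\sum_i(Ax_i+Bw_i)(Ax_i+Bw_i)^T=\sum_ix_ix_i^T,\qquad \mathcal Rh_i\in\cG\ \ \forall i .
\label{eq:dual}
\end{equation}

In the terms of \citet{Gyotoku2025}, $H=\sum_ih_ih_i^T$ is a solution of their dual LMI that
splits into rank-one terms, each of which satisfies the multiplier constraints. Their rank
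condition is the case of a single term. The next lemma is a form of the full-block
S-procedure \citep{Scherer2001}. Let
\[
\mathcal K:=\{h:\mathcal Rh\in\cG\},\qquad \Delta_P(x,w):=(Ax+Bw)^TP(Ax+Bw)-x^TPx .
\]

\begin{lem}\label{lem:alt}
The following are equivalent:
\begin{enumerate}
\item[(a)] LMI \eqref{eq:primal} is feasible.
\item[(b)] There is $P\succ0$ with $\Delta_P<0$ on $\mathcal K\setminus\{0\}$, that is,
$x^TPx$ is a strict Lyapunov function of $\Sigma$ for all $\Phi\in\bPhi_{\mu,\nu}$.
\item[(c)] Problem \eqref{eq:dual} is infeasible.
\end{enumerate}
\end{lem}

\begin{proof}
Clearly (a) implies (b). Also (b) implies (c), since \eqref{eq:dual} gives
$\sum_i\Delta_P(h_i)=0$.

Under (c), the origin is not in the convex hull of the compact set of matrices
$(Ax+Bw)(Ax+Bw)^T-xx^T$, where $(x,w)$ runs over the unit vectors of $\mathcal K$. Separation
gives $P\in\mathbb S^n$ with $\Delta_P<0$ on $\mathcal K\setminus\{0\}$. Every $(x,0)$ is in
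$\mathcal K$, so $A^TPA-P\prec0$ and hence $P\succ0$. This is (b).

Under (b), choose $\eta>0$ with $\Delta_P(h)+\eta\|h\|^2<0$ on $\mathcal K\setminus\{0\}$.
As $\ker\mathcal R\subset\mathcal K$, the function
$q(v):=\max\{\Delta_P(h)+\eta\|h\|^2:\mathcal Rh=v\}$ is a quadratic form on the range of
$\mathcal R$. It is negative at the nonzero points of $\cG$ in that range. Let $\bar v$ be the
orthogonal projection of $v$ onto the range. By compactness,
$v^T\Pi v:=-q(\bar v)+c\|v-\bar v\|^2$ is nonnegative on $\cG$ for large $c$. This $\Pi$
satisfies \eqref{eq:primal}.
\end{proof}

\subsection{Detecting Destabilizing Nonlinearities from Dual Solutions of Any Rank}

Our main result is the following theorem. It is proved in Section~\ref{sec:con}.

\begin{thm}\label{thm:detect}
Suppose that \eqref{eq:dual} is feasible. Then, for every $\eps$, there are an all-pass delay
$d$ with $\|d-\lambda^{-1}\|_2<\eps$ and a piecewise linear
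$\Phi_{\mathrm{wc}}\in\bPhi_{\mu-\eps,\nu+\eps}$ such that $\Sigma_d$ with
$\Phi=\Phi_{\mathrm{wc}}$ has a nonzero periodic solution.
\end{thm}

It yields an exact interpretation of the primal LMI.

\begin{thm}\label{thm:exact}
The following are equivalent:
\begin{enumerate}
\item[(i)] LMI \eqref{eq:primal} is feasible.
\item[(ii)] There is $c>0$ such that, for every all-pass delay $d$ and every
$\Phi\in\bPhi_{\mu,\nu}$, all solutions of $\Sigma_d$ with the disturbed feedback
$w=\Phi(z)+e$ satisfy
\[
\sum_{k=0}^{k_0}\|z(k)\|^2\le c\Big(\|\Xi(0)\|_F^2+\sum_{k=0}^{k_0}\|e(k)\|^2\Big)
\qquad\forall k_0\ge0 .
\]
\item[(iii)] There is $\eps$ such that $\Sigma_d$ is absolutely stable for
$\bPhi_{\mu-\eps,\nu+\eps}$ for every all-pass delay $d$.
\item[(iv)] There is $\eps$ such that no $\Sigma_d$ with $\Phi\in\bPhi_{\mu-\eps,\nu+\eps}$
has a nonzero periodic solution.
\end{enumerate}
\end{thm}

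\begin{proof}
Clipping the derivative of $\phi$ to $[\mu,\nu]$ shows that every feedback from
$\bPhi_{\mu-\eps,\nu+\eps}$ has the form
\begin{equation}
w=\Phi(z)+e,\qquad\Phi\in\bPhi_{\mu,\nu},\qquad\|e\|\le\eps\|z\| .
\label{eq:clip}
\end{equation}

\underline{(i) implies (ii) and (iii)}: Let $S(k):=\operatorname{trace}(\Xi(k)^TP\Xi(k))$. By
\eqref{eq:sysd}, the matrix $[\,\Xi(k+1)\ \ x(k)\,]$ equals $[\,\Xi(k)\ \ Ax(k)+Bw(k)\,]$
times an orthogonal matrix. Hence $S(k+1)-S(k)=\Delta_P(x(k),w(k))$. We have
$(z,w-e)\in\cG$, and \eqref{eq:primal} is strict. Young's inequality therefore gives
$\eta,c_0>0$, independent of $d$ and $\Phi$, such that
\[
S(k+1)-S(k)\le-\eta\big(\|x(k)\|^2+\|w(k)\|^2\big)+c_0\|e(k)\|^2 .
\]
Summation gives (ii). Under \eqref{eq:clip} with small $\eps$, the last term is absorbed by
half of the first. Then $S$ is nonincreasing and $x,w\in\ell^2$. Since $A_d$ is Schur stable,
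$\Xi(k)\to0$. This gives (iii).

\underline{(ii) or (iii) implies (iv)}: This is clear for (iii). Under (ii), take
$c\eps^2<1$. By \eqref{eq:clip}, every solution has $z\in\ell^2$. A periodic solution thus
has $z=0$, hence $w=0$ and $\Xi=0$.

\underline{(iv) implies (i)}: Combine Lemma~\ref{lem:alt} and Theorem~\ref{thm:detect}.
\end{proof}

\begin{cor}\label{cor:circle}
For $m=1$, conditions (i)--(iv) are equivalent to the circle criterion
$\re\big[(1-\nu G(\lambda))\overline{(1-\mu G(\lambda))}\big]>0$ for all $|\lambda|=1$.
\end{cor}

\begin{proof}
The cone \eqref{eq:G} is defined by one indefinite quadratic form. By the S-lemma, every
$\Pi\in\bPi$ dominates a nonnegative multiple of that form. The Kalman-Yakubovich-Popov lemma
\citep{Rantzer1996} then turns \eqref{eq:primal} into the stated inequality.
\end{proof}

\begin{rem}
Consider any valid stability criterion that depends on the plant only through $\cN$ and $D$.
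If it certifies $G$ for $\bPhi_{\mu-\eps,\nu+\eps}$, then it certifies every $G_d$, and so
\eqref{eq:primal} is feasible. In this sense \eqref{eq:primal} is the best criterion of its
kind. For $m\ge2$ this concerns the whole set $\bPi$; we do not claim that static OZF
multipliers alone are necessary.
\end{rem}

\begin{rem}
The widening in Theorem~\ref{thm:detect} can be traded for a small change of the plant. Every
$\phi\in\mathrm{slope}[\mu-\eps,\nu+\eps]$ can be written as
$\phi(u)=c_1u+c_2\tilde\phi(u)$ with $\tilde\phi\in\mathrm{slope}[\mu,\nu]$, where
$c_2=(\nu-\mu+2\eps)/(\nu-\mu)$ and $c_1=\mu-\eps-c_2\mu$. Absorbing $c_1$ and $c_2$ into
$(A,B,C,D)$ changes these matrices by $O(\eps)$.
\end{rem}

%=====================================================================
\section{Construction of the Destabilizing Nonlinearity and Delay}\label{sec:con}

We need a periodic signal $(z,w)$ whose values lie on the graph of one nonlinearity and whose
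Fourier coefficients lie on graphs of matrices from $\cN$. Subsection~\ref{ssec:walsh} solves
a problem of this type on $\F_2^M$. Subsection~\ref{ssec:pulse} transfers the solution to the
time axis, where it still uses a different nonlinearity at each instant.
Subsection~\ref{ssec:allpass} constructs the delay, and Subsection~\ref{ssec:one} merges the
nonlinearities into one.

\subsection{Functions with Prescribed Values and Walsh Coefficients}\label{ssec:walsh}

Let $U$ be a Euclidean space, let $q$ be a power of two, and let
$\chi(t):=(-1)^{\operatorname{tr}t}$, where $\operatorname{tr}:\F_q\to\F_2$ is the trace. The
maps $t\mapsto\chi(ct)$, $c\in\F_q$, are the characters of $(\F_q,+)$. Given an action
$(\sigma_t)$ of this group on a set $E$ and a map $\psi:E\to U$, we call the vectors
\[
\sum_{t\in\F_q}\chi(ct)\psi(\sigma_te)\qquad(e\in E,\ c\in\F_q)
\]
the \emph{$\sigma$-coefficients} of $\psi$. The first lemma represents two unrelated actions
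by a single Walsh transform. We turn both actions into shears and then let them act on
functions, as in \citet{Koopman1931}.

\begin{lem}\label{lem:splice}
Let $\sigma,\tau$ be any two actions of $(\F_q,+)$ on a nonempty finite set $E$, and let
$\psi:E\to U$. There are $M$ and $f:\F_2^M\to U$ with the following properties. On a nonempty
subset of $\F_2^M$, each value of $f$ is a $\sigma$-coefficient of $\psi$ up to sign, and $f$
vanishes elsewhere. Each value of $\widehat f$ is a real multiple of a $\tau$-coefficient of
$\psi$.
\end{lem}

\begin{proof}
Replace $E$ by $E\times\F_q\times\F_q$, with new coordinates $\alpha$ and $\beta$. Let
$\sigma_t$ add $t$ to $\alpha$ and fix $\beta$, and let $\tau_t$ add $t$ to $\beta$ and fix
$\alpha$. For the enlarged set $E$, let $V:=\F_q^E$, with standard basis $(1_e)_{e\in E}$, and
put
\[
\Omega:=\{s=(e,u,v)\in E\times V\times V:\ u+v=1_e\}.
\]
Extend $\sigma$ to $\Omega$ by keeping $u$ fixed, and $\tau$ by keeping $v$ fixed. Pull
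$\psi$ back to $\Omega$. None of this changes its sets of coefficients.

Let $o(e)\in V$ be the indicator vector of the $\sigma$-orbit of $e$. The fibers of
$h(s):=(o(e),u)$ are exactly the $\sigma$-orbits in $\Omega$. For $c\in\F_q$, let $s^c$ be the
unique point of the $\tau$-orbit of $s$ with $\beta=c$, and let $e^c$ be its first component.
Then
\[
h(s)-h(s^c)=\big(o(e)-o(e^c),\ 1_e-1_{e^c}\big)
\]
depends only on $e$, and it vanishes when $\beta(e)=c$. Hence there is a linear map
$\Lambda_c:V\to V\times V$, defined on the basis, with
$h(s)-h(s^c)=(\beta(e)-c)\Lambda_c1_e$. Since $u+v=1_e$,
\begin{equation}
X_c(s):=h(s)-(\beta(e)-c)\Lambda_cu=h(s^c)+(\beta(e)-c)\Lambda_cv .
\label{eq:Xc}
\end{equation}

Put $X:=(\beta,(X_c)_{c\in\F_q})$, a map into an $\F_q$-vector space $\mathcal X$. The first
expression in \eqref{eq:Xc} shows that $X$ is $\sigma$-invariant. Moreover $X(s)$ determines
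$h(s)$, because $X_c(s)=h(s)$ for $c=\beta(e)$. So the fibers of $X$ are exactly the
$\sigma$-orbits. The second expression shows that $t\mapsto X(\tau_ts)$ is affine over
$\F_q$, since $s^c$ and $v$ are $\tau$-invariant. By symmetry, there is a map
$Y:\Omega\to\mathcal Y$ whose fibers are the $\tau$-orbits and for which
$t\mapsto Y(\sigma_ts)$ is affine.

On $\mathcal X\times\mathcal Y\cong\F_2^M$ define
\[
f(x,\eta):=\sum_{s:\,X(s)=x}\chi(\eta\cdot Y(s))\,\psi(s).
\]
The Walsh coefficients of $f$ are
\[
\sum_{x,\eta}\chi(\xi\cdot x+\eta\cdot y)f(x,\eta)
=|\mathcal Y|\sum_{s:\,Y(s)=y}\chi(\xi\cdot X(s))\,\psi(s).
\]
The sum defining $f$ is empty or runs over one $\sigma$-orbit. On that orbit, the weight
$\chi(\eta\cdot Y(\sigma_ts))$ is a character of $t$ up to sign. In the same way, the last
sum is empty or is a $\tau$-coefficient up to sign.
\end{proof}

The next proof approximates orthogonal actions by actions on finite sets, an idea used by
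\citet{LS2004} for free groups.

\begin{lem}\label{lem:walsh}
Let $\cO\subset U\setminus\{0\}$ be open and invariant under multiplication by nonzero reals.
Suppose that two nonempty finite families $v_i\in\cO$ and $y_i\in U$ satisfy
$\sum v_iv_i^T=\sum y_iy_i^T$. Then there are $M$ and a nonzero function
$f:\F_2^M\to\cO\cup\{0\}$ such that each value of $\widehat f$ is a real multiple of some
$y_i$.
\end{lem}

\begin{proof}
A vector may be replaced by two copies scaled by $1/\sqrt2$. So we may assume that both
families have $p=2^b\ge2$ members, indexed by $i\in\F_2^b$. Let $V$ and $Y$ be the matrices
with these columns. As $VV^T=YY^T$, we have $Y=VO$ with $O$ orthogonal. For $k\in\F_2^b$, put
$S_k:=\operatorname{diag}((-1)^{k\cdot i})_i$. Identify $\F_2^b\times\F_2$ with $(\F_q,+)$,
where $q=2p$.

\underline{Step 1}: There are $\delta>0$ and random vectors $\xi^0,\xi^1$, each uniform on the
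unit sphere of $\R^p$, such that
\begin{equation}
\big||\xi^0_i|-|\xi^1_i|\big|\ge\delta\quad\text{for all }i .
\label{eq:gap}
\end{equation}
Indeed, a coordinate of a uniform point has no atoms. So for small $\delta$ and every $\xi$,
the points $\xi'$ with $||\xi_i|-|\xi'_i||<3\delta$ for some $i$ have measure less than $1/2$.
Partition the sphere into cells of equal measure and diameter less than $\delta$. Call two
cells compatible if \eqref{eq:gap} holds for all pairs of their points. Each cell is
compatible with more than half of the cells. By Hall's theorem, some permutation sends each
cell to a compatible one. Choose a cell uniformly, and sample $\xi^0$ from it and $\xi^1$ from
its image.

\underline{Step 2}: Consider two random $q$-tuples of points of the sphere, indexed by
$(k,l)\in\F_2^b\times\F_2$:
\[
\text{first kind: }(S_k\xi^l),\qquad\text{second kind: }(OS_k\xi^0).
\]
Every entry of either tuple is uniformly distributed. After multiplication by $V$, the Walsh
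coefficients of a tuple of the second kind are $2p\xi^0_iy_i$ or $0$. Those of a tuple of the
first kind are $p(\xi^0_i\pm\xi^1_i)v_i$, and by \eqref{eq:gap} they lie in a fixed compact
subset of $\cO$. Hence there is $\eta>0$ such that they stay in $\cO$ when each entry of the
tuple is moved by at most $\eta$.

\underline{Step 3}: Partition the sphere into finitely many measurable cells of diameter at
most $\eta$. The type of a tuple is the list of the cells containing its entries. For each
cell, the expected number of entries in it is the same for both kinds. This is a finite
homogeneous linear system, with integer coefficients, in the probabilities of the types of
each kind. Restricted to the types of positive probability, it has a positive real solution,
and therefore a positive integer solution.

Thus there are finite collections of tuples of the two kinds that have equally many entries in
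every cell. Match these entries cell by cell, and let $E$ be the set of matched pairs.
Translation of the index within tuples of the first kind defines an action $\sigma$ on $E$.
The second kind defines $\tau$ in the same way. Let $\psi$ be $V$ times the entry of the
second kind. By Step 2, the $\sigma$-coefficients of $\psi$ lie in $\cO$, and its
$\tau$-coefficients are multiples of the $y_i$. Apply Lemma~\ref{lem:splice}.
\end{proof}

\begin{rem}
Lemma~\ref{lem:walsh} bears on a question about operator ideals discussed by
\citet{Hinrichs2001}. Let $J$ be an operator between real Banach spaces with
$\sum\|J\widehat f(\xi)\|^2\le c^22^M\sum\|f(x)\|^2$ for all $M$ and $f$. Apply the lemma to
$v_i=e_i$ and to the columns $y_k$ of an orthogonal matrix $O$ without zero entries. Let $\cO$
shrink to the coordinate axes. Every limit of the normalized matrices $\sum f(x)f(x)^T$ is
diagonal in both bases, hence scalar. Composing $f$ with $e_i\mapsto x_i$ gives
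$\sum_k\|J\sum_iO_{ik}x_i\|^2\le c^2\sum_i\|x_i\|^2$, and by density this holds for all
orthogonal $O$. This inequality characterizes factorization through a Hilbert space
\citep[Chapter 2]{Pisier1986}. So every such operator of Walsh type $2$ factors through a
Hilbert space. We do not use this fact below.
\end{rem}

\subsection{From a Dual Solution to a Finite Pulse}\label{ssec:pulse}

From now on $\eps$ is fixed. Call a pair $(z,w)\in\R^{2m}$ \emph{robust} if there is a
piecewise linear $\phi\in\mathrm{slope}[\mu-\eps,\nu+\eps]$, odd in the odd case, such that
$\phi(z_i)=w_i$ for all $i$ and $\phi$ is constant near $0$, near each $z_i$, and near
$\pm\infty$. Every pair $(z,0)$ is robust. Robustness is preserved by sufficiently small
changes of $z$. It is also preserved by multiplication with a real $c\ne0$, as one sees from
$c\phi(\cdot/c)$.

\begin{lem}\label{lem:pulse}
If \eqref{eq:dual} is feasible, there are finitely supported sequences
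$g:\Z\to\R^{m\times m}$ and $w:\Z\to\R^m$, $w\ne0$, such that the symbol of $g$ takes values
in $\conv\cN$ and $((g*w)(t),w(t))$ is robust for every $t$.
\end{lem}

\begin{proof}
\underline{Step 1}: We first decompose the dual solution by frequency, following
\citet{Rantzer1996}. Let $X$, $W$, $V$ have the columns $x_i$, $w_i$,
$v_i:=\mathcal Rh_i$. By \eqref{eq:dual}, $AX+BW=XO$ with $O$ orthogonal. Here $W\ne0$, since
otherwise $AX=XO$ and Schur stability would give $X=0$. Let $(u_k)$ be an orthonormal basis of
complex eigenvectors of $O$, with eigenvalues $\lambda_k$. Then
\begin{equation}
y_k:=Vu_k=\big(G(\lambda_k)Wu_k,\ Wu_k\big),\qquad|\lambda_k|=1,\qquad
\sum_ky_ky_k^*=\sum_iv_iv_i^T .
\label{eq:gram}
\end{equation}
Discard the vectors $v_i$ that vanish, and let $U$ be the span of the others. Then
$y_k\in U+\jj U$.

\underline{Step 2}: Say that $\ell\in\mathcal L$ vanishes on $(z,w)$ if $\ell z=\ell w=0$. Call
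$(z,w)$ \emph{strict} if each $\ell\in\mathcal L$ either vanishes on it or satisfies
$\ell z\ne0$ and $\mu-\eps<\ell w/\ell z<\nu+\eps$. By \eqref{eq:G}, all $v_i$ are strict.
Strict pairs are robust: interpolate linearly, with short flat pieces at the nodes and
constant continuation outside.

If $v$ and $v'$ are strict, then so is $v+cv'$ for all small $c\ne0$, and $\ell$ vanishes on
it only if $\ell$ vanishes on both. Hence a rotation of $(v_i,v_l)$ through a small nonzero
angle keeps both vectors strict and nonzero, and replaces their sets of vanishing rows by the
intersection. It preserves $U$ and $\sum v_iv_i^T$. After finitely many rotations, a row that
vanishes on one $v_i$ vanishes on all of $U$. The remaining conditions are open. So all $v_i$
lie in a relatively open set $\cO\subset U\setminus\{0\}$ of robust pairs that is invariant
under nonzero scalars.

\underline{Step 3}: Identify $U\times U$ with $U+\jj U$. Consider the family $(v_i,\pm v_i)$
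in $\cO\times\cO$, and the family $y_k,\ \jj y_k,\ \bar y_k,\ \jj\bar y_k$. By
\eqref{eq:gram}, the real outer products of either family sum to
$2I_2\otimes\sum v_iv_i^T$. Lemma~\ref{lem:walsh} gives a nonzero function
$(z^\circ,w^\circ):\F_2^M\to\mathbb C^{2m}$ such that the real and imaginary parts of all its
values are robust, and
\[
\widehat{z^\circ}(\xi)=F_\xi\,\widehat{w^\circ}(\xi)\quad\text{with some }F_\xi\in\cN .
\]
In particular $w^\circ\ne0$. With $g^\circ(x):=2^{-M}\sum_\xi(-1)^{\xi\cdot x}F_\xi$, we have
$z^\circ=g^\circ*w^\circ$.

\underline{Step 4}: Let $g$ be the real sequence on $\Z^{M+1}$ with symbol
\[
\sum_{x\in\F_2^M}\big(\re g^\circ(x)+\jj\sin\theta_0\,\im g^\circ(x)\big)
\prod_{i:\,x_i=1}\cos\theta_i .
\]
This expression is affine in each of $\sin\theta_0,\cos\theta_1,\dots,\cos\theta_M$. When all
of these are $\pm1$, it equals some $F_\xi$ or $\bar F_\xi$. So it lies in $\conv\cN$.

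Let $L\ge3$. For $t=(t_0,\dots,t_M)$, put $\bar t:=(t_1,\dots,t_M)\bmod2$ and
$\Theta(t):=\prod_{i=0}^M\sin(\pi t_i/L)$. Define
\[
w(t):=\Theta(t)\re\big(\jj^{-t_0}w^\circ(\bar t)\big)\quad\text{on }\{1,\dots,L-1\}^{M+1},
\]
and $w(t):=0$ elsewhere. Then $w\ne0$. The sine window vanishes at $0$ and $L$, and its mean
over the two neighbors of a point is $c:=\cos(\pi/L)$ times its value there. Hence, on the box,
\[
(g*w)(t)=\Theta(t)\re\big(\jj^{-t_0}z^c(\bar t)\big),\qquad
z^c(y):=\sum_xc^{|x|}\big(\re g^\circ(x)+\jj c\im g^\circ(x)\big)w^\circ(y+x),
\]
where $|x|$ is the number of ones in $x$. As $L\to\infty$, $z^c\to z^\circ$ on the finite set
$\F_2^M$. So for large $L$ all pairs $((g*w)(t),w(t))$ on the box are robust. Off the box they
are robust because $w(t)=0$.

Finally, choose $p\in\Z^{M+1}$ such that $t\mapsto p\cdot t$ is injective on the union of the
supports of $w$ and $g*w$. Push $g$ and $w$ forward to $\Z$ by summing over the fibers of this
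map. This commutes with convolution, and the new symbol at $\theta$ is the old one at
$\theta p$.
\end{proof}

\subsection{Realizing a Symbol by an All-Pass Delay}\label{ssec:allpass}

An all-pass delay selects one point of $\cN$ at each frequency. The next lemma shows that, for
sparse inputs and up to a uniformly small error, it can imitate any symbol with values in
$\conv\cN$.

\begin{lem}\label{lem:allpass}
Let $\kappa:\Z^N\to\R^{m\times m}$ be the sequence of Fourier coefficients of a continuous
function with values in $\conv\cN$. Let $\cB\subset\Z^N$ be finite and $\delta>0$. There are
$T$, an injection $\iota:\cB\to\Z_T$, and an all-pass delay $d$ with
$\|d-\lambda^{-1}\|_2<\eps$, such that the following holds for every $w$ supported in $\cB$.
If $\tilde z$ is the periodic response of $G_d$ to the $T$-periodic input that equals
$w(\gamma)$ at $\iota(\gamma)$ and vanishes elsewhere, then
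\begin{align*}
\|\tilde z(\iota(\gamma))-(\kappa*w)(\gamma)\|&\le\delta\textstyle\sum_{\gamma'}\|w(\gamma')\|
&&(\gamma\in\cB),\\
\|\tilde z(t)\|&\le\textstyle\sup_{\gamma\notin\cB}\|(\kappa*w)(\gamma)\|
+\delta\sum_{\gamma'}\|w(\gamma')\|&&(t\notin\iota(\cB)).
\end{align*}
\end{lem}

\begin{proof}
Fej\'er means converge uniformly and keep their values in $\conv\cN$. So we may assume that
$\kappa$ has finite support. Choose $p\in\Z^N$ such that $\iota(\gamma):=p\cdot\gamma\bmod T$
is injective on $\cB\cup(\cB+\operatorname{supp}\kappa)$ for all large $T$. Put
$\kappa_T(t):=\sum_{\iota(\gamma)=t}\kappa(\gamma)$. The periodic response of $G_d$ is the
convolution on $\Z_T$ with
\begin{equation}
t\mapsto\frac1T\sum_{\lambda^T=1}G(1/d(\lambda))\lambda^t .
\label{eq:ker}
\end{equation}
It suffices to bring this kernel within $\delta$ of $\kappa_T(t)$ for all $t$.

Let $T$ be odd. For $\lambda^T=1$, the matrix $\sum_t\kappa_T(t)\lambda^{-t}$ is a value of the
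symbol of $\kappa$, so it lies in $\conv\cN$. For the roots with $\im\lambda>0$, choose
independent unimodular random variables $d_\lambda$ such that $G(1/d_\lambda)$ has this matrix
as its mean. Put $d_{\bar\lambda}:=\overline{d_\lambda}$ and $d_1:=1$. With $d_\lambda$ in
place of $d(\lambda)$, the expression \eqref{eq:ker} has mean $\kappa_T(t)+O(1/T)$. Its random
part is a sum of $(T-1)/2$ independent terms of size $O(1/T)$. By Hoeffding's inequality and a
union bound, it is within $\delta/2$ of $\kappa_T(t)$ for all $t$, except with probability
$O(Te^{-cT})$ for some $c>0$. Fix a large $T$ and a successful outcome.

It remains to approximate the values $d_\lambda$. For $|a|<1$, let
\[
b_a(\lambda):=\frac{(1-\bar a\lambda)(1-a\lambda)}{(\lambda-a)(\lambda-\bar a)} .
\]
Let $\lambda_0$ be a nonreal root of unity, $|\vartheta|<\pi/2$, and
$a=\lambda_0(1-\eta e^{\jj\vartheta})$. As $\eta\downarrow0$, we have $b_a(\lambda)\to1$ for
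$\lambda\ne\lambda_0,\bar\lambda_0$, and $b_a(\lambda_0)\to-e^{-2\jj\vartheta}$. The latter
limits are dense in the unit circle. Let $d$ be $\lambda^{-1}$ times one such factor for each
$T$-th root of unity with positive imaginary part. Then $d(\lambda)$ can be made arbitrarily
close to $d_\lambda$ at all roots. By dominated convergence, $\|d-\lambda^{-1}\|_2\to0$ as
$\eta\downarrow0$.
\end{proof}

\subsection{A Single Time-Invariant Nonlinearity}\label{ssec:one}

We replace each sample of the pulse by many equal copies, scaled to have the same total
energy. Different samples receive very different numbers of copies. Their amplitudes are then
far apart, and one function can treat each of them in its own way.

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Take $g$ and the pulse from Lemma~\ref{lem:pulse}. Write $w_t$ for the pulse and
$z_t:=\sum_{t'}g(t-t')w_{t'}$. After a shift, $w_t=0$ outside $\{0,\dots,L\}$. Let $\phi_t$ be
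a function that makes $(z_t,w_t)$ robust, with $\phi_t=0$ whenever $w_t=0$. There are
$0<\rho<R$ such that, for all $t$ and $i$,
\begin{equation}
\begin{gathered}
\phi_t(u)=0\ \text{ for }|u|\le\rho,\qquad\phi_t(u)=w_{t,i}\ \text{ for }|u-z_{t,i}|\le\rho,\\
|\phi_t|\le R,\qquad\phi_t'(u)=0\ \text{ for }|u|>R .
\end{gathered}
\label{eq:flat}
\end{equation}
We shall choose a large integer $Q$ and then a larger integer $N$. Put
\[
s:=N^{-1/2},\qquad a_r:=\sqrt{r!}\,s^r,\qquad r_1:=Q+L,\qquad
\cB:=\{\gamma\in\Z^N:|\gamma|\le r_1\},
\]
where $|\gamma|:=\sum_i|\gamma_i|$. Constants in $O(\cdot)$ may depend on $Q$, but not on $N$.
Define
\begin{equation}
\phi_{\mathrm{wc}}(u):=\sum_{r=Q}^{r_1}a_r\,\phi_{r-Q}(u/a_r).
\label{eq:phi}
\end{equation}
The derivative of the $r$-th term is supported in $\rho a_r\le|u|\le Ra_r$. For large $N$
these sets are disjoint. Hence \eqref{eq:phi} defines a piecewise linear
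$\Phi_{\mathrm{wc}}\in\bPhi_{\mu-\eps,\nu+\eps}$.

Let $F(\theta)$ be the symbol of $g$. Its mean $g(0)$ lies in $\conv\cN$. Take a smooth cutoff
$\omega:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$, and put
\[
K(\zeta):=g(0)+\omega(|\zeta|)\big(F(\arg\zeta)-g(0)\big)\qquad(\zeta\in\mathbb C).
\]
Then $K$ takes values in $\conv\cN$, has bounded derivatives of each order, and satisfies
$K(\bar\zeta)=\overline{K(\zeta)}$. Let $\kappa$ be the real sequence on $\Z^N$ with symbol
$K(\zeta(\theta))$, where $\zeta(\theta):=s\sum_{i=1}^Ne^{\jj\theta_i}$. The target signal is
\[
(z^\star(\gamma),w^\star(\gamma)):=
\begin{cases}a_r\,(z_{r-Q},w_{r-Q})&\text{if }\gamma\in\{0,1\}^N,\ |\gamma|=r,\\
0&\text{otherwise.}\end{cases}
\]
Call $\gamma$ \emph{simple} if $\gamma\in\{-1,0,1\}^N$.

\underline{Step 1}: We can choose $Q$ so that, for all large $N$,
\begin{equation}
\|(\kappa*w^\star)(\gamma)-z^\star(\gamma)\|\le\tfrac12\rho\,a_{|\gamma|}
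\qquad\text{for all simple }\gamma\in\cB .
\label{eq:main}
\end{equation}
Let $Z$ be a standard complex Gaussian variable and $E_r(\zeta):=\zeta^r/\sqrt{r!}$. Then
$E_r(Z)$ is a unit vector in $L^2$. For fixed $t\in\Z$, the inner product of $E_{Q+t}(Z)$ with
$e^{\jj t\arg Z}E_Q(Z)$ is
\[
\frac{\Gamma(Q+1+t/2)}{\sqrt{\Gamma(Q+1)\Gamma(Q+1+t)}}\longrightarrow1\qquad(Q\to\infty).
\]
Also, the norm of $E_Q(Z)$ restricted to $|Z|\le1$ tends to zero. Since
$F(\theta)\sum_tw_te^{\jj t\theta}=\sum_tz_te^{\jj t\theta}$, we can fix $Q$ such that $z_t=0$
for $t<-Q$ and
\begin{equation}
\Big\|K(Z)\sum_tw_tE_{Q+t}(Z)-\sum_tz_tE_{Q+t}(Z)\Big\|_2<\rho/4 .
\label{eq:gauss}
\end{equation}

For uniformly distributed $\theta$, the variable $\zeta(\theta)$ converges to $Z$ in
distribution, and each of its moments is bounded in $N$. So the left side of
\eqref{eq:gauss} is the limit of the same expression with $\zeta(\theta)$ in place of $Z$. By
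the multinomial theorem, $E_r(\zeta(\theta))$ has the Fourier coefficient $a_r$ at each
$\gamma\in\{0,1\}^N$ with $|\gamma|=r$. It has $O(N^{r-1})$ other nonzero coefficients, each
of size $O(s^r)$, and these contribute $O(s)$ in norm. Parseval's identity now gives
$\|\kappa*w^\star-z^\star\|_2<\rho/4$ for large $N$.

The sequence $\kappa*w^\star-z^\star$ is invariant under permutations of the $N$ coordinates.
The orbit of a simple $\gamma$ with $|\gamma|=r\le r_1$ has at least
$\binom Nr\ge(2a_r)^{-2}$ elements when $N$ is large. This proves \eqref{eq:main}.

\underline{Step 2}: Uniformly in $\gamma\in\Z^N$,
\begin{equation}
\|\kappa(\gamma)\|=O\big(s^{\min\{|\gamma|,\,2r_1+1\}}\big).
\label{eq:kappa}
\end{equation}
Let $J(s_1,\dots,s_N)$ be the $\gamma$-th Fourier coefficient of
$K(\sum_is_ie^{\jj\theta_i})$. For $l<|\gamma_i|$, the $l$-th derivative of $J$ in $s_i$
vanishes at $s_i=0$, because the corresponding derivative of $K(\sum_is_ie^{\jj\theta_i})$ is a
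trigonometric polynomial of degree at most $l$ in $\theta_i$. Choose integers
$0\le l_i\le|\gamma_i|$ with sum $\min\{|\gamma|,2r_1+1\}$. Apply Taylor's formula with
integral remainder of order $l_i$ in each $s_i$. This bounds $\|J(s,\dots,s)\|$ by
$s^{\sum l_i}$ times a bound on the derivatives of $K$ of order $\sum l_i$, which proves
\eqref{eq:kappa}.

\underline{Step 3}: Let $\mathcal W$ be the compact convex set of real sequences $w$ supported
in $\cB$ with
\[
\|w(\gamma)-w^\star(\gamma)\|_\infty\le
\begin{cases}2R\,a_{|\gamma|+1}&\text{if $\gamma$ is simple},\\
2R\,a_{|\gamma|}&\text{otherwise.}\end{cases}
\]
We claim that, uniformly in $w\in\mathcal W$,
\begin{align}
\|(\kappa*w)(\gamma)\|&=O\big(s^{\min\{|\gamma|,\,r_1+1\}}\big)&&\text{for all }\gamma\in\Z^N,
\label{eq:A}\\
\|(\kappa*(w-w^\star))(\gamma)\|&=O\big(s^{|\gamma|+1}\big)&&\text{for simple }\gamma\in\cB .
\label{eq:B}
\end{align}
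We use $\|w(\gamma')\|=O(s^{|\gamma'|})$ and
$\|\kappa(\gamma-\gamma')\|=O(s^{|\gamma-\gamma'|}+s^{2r_1+1})$. There are at most $(2N)^r$
points with $|\gamma'|=r$, so $\sum_{\gamma'\in\cB}s^{|\gamma'|}=O(s^{-r_1})$. The term
$s^{2r_1+1}$ therefore contributes $O(s^{r_1+1})$ to both estimates. For the other term,
\begin{equation}
\sum_{\gamma'\in\Z^N}s^{|\gamma-\gamma'|+|\gamma'|}
=\prod_{i=1}^Ns^{|\gamma_i|}\Big(|\gamma_i|+1+\frac{2s^2}{1-s^2}\Big)
\le e^3(2s)^{|\gamma|}\qquad(N\ge4).
\label{eq:prod}
\end{equation}
This proves \eqref{eq:A}.

In \eqref{eq:B}, the simple $\gamma'$ carry an extra factor $O(s)$ by the definition of
$\mathcal W$. Any other $\gamma'$ has $|\gamma'_i|\ge2$ for some $i$. This restriction reduces
the $i$-th factor in \eqref{eq:prod} to $O(s^4)$ if $\gamma_i=0$, and to $O(s^3)$ if
$|\gamma_i|=1$. There are at most $N=s^{-2}$ indices of the first sort and at most $r_1$ of
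the second. So these $\gamma'$ contribute $O(s^{|\gamma|+2})$, and \eqref{eq:B} follows.

\underline{Step 4}: Apply Lemma~\ref{lem:allpass}, with $\delta$ so small that its error term
is at most $s^{r_1+1}$ for all $w\in\mathcal W$. Let $N$ be large and $w\in\mathcal W$.

If $t\notin\iota(\cB)$, then \eqref{eq:A} gives $\|\tilde z(t)\|=O(s^{r_1+1})$, which is less
than $\rho a_{r_1}$. Hence $\Phi_{\mathrm{wc}}(\tilde z(t))=0$.

If $t=\iota(\gamma)$ with $|\gamma|=r$, then $\|\tilde z(t)\|=O(s^r)$. Evaluate \eqref{eq:phi}
at a component of $\tilde z(t)$. By \eqref{eq:flat}, the terms of index less than $r$ vanish.
The terms of index at least $r$ sum to at most $2Ra_r$ in modulus, and those of index greater
than $r$ to at most $2Ra_{r+1}$. If $\gamma$ is not simple, then $w^\star(\gamma)=0$. If
$\gamma$ is simple, then \eqref{eq:main} and \eqref{eq:B} give
$\|\tilde z(t)-z^\star(\gamma)\|\le\rho a_r$. By \eqref{eq:flat}, the term of index $r$, read
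as zero if $r<Q$, then equals the corresponding component of $w^\star(\gamma)$.

Thus the continuous map $w\mapsto(\Phi_{\mathrm{wc}}(\tilde z(\iota(\gamma))))_{\gamma\in\cB}$
sends $\mathcal W$ into itself. By Brouwer's theorem it has a fixed point. The associated
$T$-periodic input equals $\Phi_{\mathrm{wc}}(\tilde z(t))$ at every $t$, so it defines a
periodic solution of $\Sigma_d$. This solution is nonzero, because some $w_t\ne0$ and
$a_{r+1}/a_r\to0$, so that $0\notin\mathcal W$ for large $N$.
\end{proof}

\begin{rem}
The proofs also apply when the channels are split into groups, each with its own function
$\phi$. One keeps in $\mathcal L$ only the rows that involve a single group, and forms
\eqref{eq:phi} for each group. In particular, Theorem~\ref{thm:exact} holds for independent
nonlinearities in all channels.
\end{rem}

%=====================================================================
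\section{Examples}\label{sec:ex}

Both examples use the general case with $\mu=0$ and $\nu=1$. They show that the all-pass
delay cannot be omitted from Theorem~\ref{thm:detect}.

\subsection{A Rank-One Dual Solution with the Wrong Sign}

Consider $x(k+1)=-\phi(x(k))-\frac12\phi(-x(k))$. Here $A=0$, $B=[\,-1\ \ {-\frac12}\,]$,
$C=[\,1\ \ {-1}\,]^T$ and $D=0$. The vector $h=(1,1,0)$ solves \eqref{eq:dual} with
$\phi(u)=\max\{u,0\}$, and it has $Ax+Bw=-x$.

Nevertheless $\Sigma$ is absolutely stable. For $x\ne0$, let $c=\phi(x)/x$ and
$c'=\phi(-x)/(-x)$. The next state is $y=-rx$, with $r=c-c'/2\in[-\frac12,1]$. If $r>\frac34$,
then $c'<\frac12$, and monotonicity gives $\phi(y)/y\le c'/r<\frac23$. Hence
$|x(k+2)|\le\frac34|x(k)|$ in all cases. By \eqref{eq:clip}, a two-step contraction persists
under a small widening.

With $d(\lambda)=-\lambda^{-1}$, however, $x=1$ is an equilibrium. In general, a solution of
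\eqref{eq:dual} with one term has $Ax+Bw=\pm x$ and gives an equilibrium for
$d(\lambda)=\pm\lambda^{-1}$. The sign condition of \citet{Gyotoku2025} says precisely that
this delay is the nominal one.

\subsection{A Plant with No Rank-One Dual Solution}

Let $m=1$ and $G(\lambda)=\frac89(\lambda^{-1}-\lambda^{-2})$. With $\lambda=e^{\jj\theta}$ and
$c=\cos\theta$,
\[
\re\big[(1-\eta\lambda)(1-G(\lambda))\big]
=\tfrac19(1-\eta c)(1-4c)^2+\tfrac89\eta(1-c^2)(1-2c).
\]
For small $\eta>0$ this is positive on $[-1,1]$. So a dynamic OZF multiplier proves that
$\Sigma$ is absolutely stable \citep{Fetzer2017}, also after a small widening.

For $\eta=0$ the expression vanishes at $c=\frac14$. Hence the circle criterion fails, and
\eqref{eq:dual} is feasible. A solution with one term would have $w\ne0$, $z=G(\pm1)w$ and
$w(z-w)\ge0$. This is impossible, since $G(1)=0$ and $G(-1)=-\frac{16}9$.
Theorem~\ref{thm:detect} still applies. For every $\eps$, it gives a plant with the same
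Nyquist locus that oscillates with some $\phi\in\mathrm{slope}[-\eps,1+\eps]$.

%=====================================================================
\section{Conclusion}

For well-posed discrete-time loops with a stable plant and a repeated slope-restricted
nonlinearity, we showed that a static multiplier exists exactly when the gain is bounded
uniformly over all all-pass delays and all nonlinearities in the class. When none exists, a
dual solution of any rank yields a scalar time-invariant nonlinearity, an all-pass delay and a
periodic solution, after an arbitrarily small widening of the slope interval.

The construction gives delays of very high order, and we have no useful bound on the least
order needed. We also do not know whether the widening can be confined to the upper slope
bound with the plant kept fixed. These questions, and the continuous-time counterpart, remain
open.

\end{document}
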